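\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\rp}{\rho_{\mathrm{perm}}}
\newcommand{\SSR}{\mathbf{SSR}}
\newcommand{\Split}{\mathbf{Split}}
\newcommand{\Select}{\mathbf{Select}}
\newcommand{\Partition}{\mathbf{Partition}}
\newcommand{\Merge}{\mathbf{Merge}}

\title{Optimal ranking of a permuted isotonic matrix in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rows of an $n\times d$ matrix with nondecreasing columns have been shuffled, and about $\lambda nd$ noisy entries are observed. Pilliat, Carpentier and Verzelen showed that a spectral procedure reorders the rows in polynomial time at the minimax rate, up to a polylogarithmic factor. We give a procedure whose running time is \emph{linear in the number of observations} and which only needs the noise to have bounded variance. The term $n^{2/3}\sqrt d\,\lambda^{-5/6}$ of its risk carries no logarithm, so it is minimax up to a constant when $d\ge n$, however sparse the observations. For $\lambda\le1$, the same estimator is minimax up to logarithms for every nondecreasing entrywise loss, and it adapts to the number of jumps of the columns. No eigenvector is computed. Instead, the procedure repeatedly discards the half of the columns that covary least with the row sums.
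\end{abstract}

\section{Introduction}

Suppose that $n$ experts have each answered a few questions out of a list of $d$, and that we want to sort the experts by ability. Let $M_{ik}$ be the mean score of expert $i$ on question $k$. In the isotonic model of Flammarion, Mao and Rigollet~\cite{FMR}, a better expert is at least as good on every question, and nothing is assumed about how the questions relate to each other.

Sorting by total score takes one pass over the data, but it is statistically suboptimal, because the questions that separate two experts are drowned among the others. Pilliat, Carpentier and Verzelen~\cite{PCV} reached the optimal rate, up to logarithms, by solving many eigenvector problems around each expert. This paper shows that the optimal rate can be had at the cost of sorting by total score, up to a constant factor.

\subsection{Problem formulation}

Let $n\ge2$ and $M\in[0,1]^{n\times d}$. For a permutation $\pi$ of $[n]$, let $M_{\pi^{-1}}$ be the matrix in which row $i$ has been moved to rank $\pi(i)$. We assume that $M_{\pi^{*-1}}$ has nondecreasing columns for some unknown \emph{oracle} permutation $\pi^*$. For $s\ge1$, let $\mathbb C(s)$ be the set of such matrices in which each column takes at most $s+1$ values. For $s\ge n-1$ this is the whole model.

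The sampling scheme is that of~\cite{PCV}. Given a sampling effort $\lambda\ge1/d$, we observe $N\sim\mathrm{Poi}(\lambda nd)$ i.i.d.\ pairs $(x_t,y_t)$, where $x_t$ is uniform on $[n]\times[d]$ and
\begin{equation}\label{eq:model}
\E[y_t\mid x_t]=M_{x_t},\qquad \mathrm{Var}(y_t\mid x_t)\le1 .
\end{equation}
This is weaker than the subGaussian assumption of~\cite{PCV}. The error of a permutation is the matrix $\Delta(\pi)=M_{\pi^{-1}}-M_{\pi^{*-1}}$. The main loss is $\|\Delta(\hat\pi)\|_F^2$, and $\mathcal R^*_{\mathrm{perm}}$ denotes its minimax risk over the whole model.

\subsection{Earlier results and contributions}

The efficient estimator of~\cite{FMR} has risk of order $n\sqrt d$, up to logarithms, under full observation. When the rows are also monotone up to a permutation, Mao, Pananjady and Wainwright~\cite{MPW} obtained $n^{5/4}$ for $n=d$ with partial row sums. Liu and Moitra~\cite{LM} then obtained $n^{7/6+o(1)}$ with a spectral method and $\lambda=n^{o(1)}$. For the isotonic model, set
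\[
\rp=\frac{n^{2/3}\sqrt d}{\lambda^{5/6}}\wedge n\sqrt{\frac d\lambda}+\frac n\lambda .
\]
For $\lambda\in[1/d,8n^2]$, Theorem~2.1 of~\cite{PCV} gives $\mathcal R^*_{\mathrm{perm}}\ge c\rp$. Their main result, Theorem~2.2, gives a polynomial-time estimator whose loss, with the best tuning, is at most $C(\log n\,\log(nd/\delta))^{12}\rp$ with probability $1-\delta$. To our knowledge this is the best published guarantee. See the survey~\cite{CV}, and~\cite{P25} for an extension to unknown labels.

Table~\ref{tab} lists our improvements. We do not remove every logarithm: for the Frobenius loss, the term $n/\lambda$ keeps a power of $\log(2\lambda d)$. We have not tried to optimize this power or the constants.

\begin{table}[h]\centering
\begin{tabular}{|l|c|c|}\hline
 & Theorem 2.2 of \cite{PCV} & This paper\\\hline
Running time & polynomial & $O(\lambda nd)$\\
Factor on the first term of $\rp$ & $\mathrm{polylog}(nd)$ & constant\\
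Factor on $n/\lambda$ & $\mathrm{polylog}(nd)$ & $\mathrm{polylog}(\lambda d)$\\
Noise & subGaussian & bounded variance\\
Losses ($\lambda\le1$) & Frobenius & all nondecreasing entrywise\\
Classes ($\lambda\le1$) & whole model & every $\mathbb C(s)$, $s$ unknown\\\hline
\end{tabular}
\caption{Guarantees for permutation estimation. One estimator achieves the whole right column. The last two lines hold up to a power of $\log(2\lambda d)$.}\label{tab}
\end{table}

\subsection{Overview of the techniques and their sources}

We maintain ordered blocks of rows, each with a set $Q$ of active columns, and split the blocks according to the row sums over $Q$. The main new step is a rule for halving $Q$. The rows are totally ordered, so the covariance matrix of the columns within a block has nonnegative entries. The operator norm of a principal submatrix is therefore at most the largest covariance between one of its columns and the row sums. After a split, the average of these covariances is at the noise level. Hence half of the columns carry no signal above that level and can be dropped.

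The second new step deals with logarithms. We never require all comparisons to be correct. We build many partitions, of increasing reliability, and merge them into a running permutation. A merge can increase a convex loss only through wrong comparisons. The entrywise errors that determine the first term of $\rp$ are then handled by the first few partitions, each of which receives a constant share of the data.

Several ingredients are borrowed. Screening columns by means of the rows just above and below a block is the dimension reduction of~\cite{PCV}, which builds on~\cite{LM,PCV1}. Our passage from the operator norm to entrywise errors is a variant of Lemma~E.4 in~\cite{PCV1}, and our lower bound adapts the prior of~\cite{PCV}. Graf, Carpentier and Verzelen~\cite{GCV} treated errors above a tolerance, simultaneously over all tolerances, for level sets of bi-isotonic matrices. The halving rule resembles a step of the truncated power method~\cite{YZ}. Medians of means~\cite{NY} and shifted grids~\cite{HM} are classical.

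\subsection{Notation}

The letters $c,C$ denote positive numerical constants that may change from line to line. For a matrix $A$, $\|A\|_p$ is the entrywise $\ell_p$ norm and $\Psi_h(A)=\sum_{i,k}(|A_{ik}|-h)_+$. We write $\Psi_h(\pi)$ for $\Psi_h(\Delta(\pi))$, and $\cN_h(\pi)$ for the number of entries of $\Delta(\pi)$ of absolute value at least $h$. Put
\[
\ell=\log_2(2\lambda d),\quad B=n\sqrt{d/\lambda},\quad h_1=1\wedge(\lambda n)^{-1/3},\quad h_2=(\lambda d)^{-1/2},\quad h_0=h_1\vee h_2 .
\]
The two terms of $\rp$ are $Bh_1$ and $Bh_2$. Arithmetic operations, comparisons, integer parts, array accesses and uniform draws have unit cost.

\section{Results}

\subsection{Minimax lower bound}

The lower bound is stated for each error size $h$ separately. Define
\[
r_s(h)=nd\ \wedge\ \frac Bh\ \wedge\ \frac{n+\sqrt{nd\,(s\wedge h^{-1})}}{\lambda h^2}.
\]

\begin{theorem}\label{th:LB}
Let the noise be standard Gaussian. For all $s\ge1$ and $0<h\le1\wedge\lambda^{-1/2}$,
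\[
\inf_{\hat\pi}\sup_{M\in\mathbb C(s)}\E\,\cN_h(\hat\pi)\ge c\,r_s(h).
\]
\end{theorem}

\subsection{Permutation estimation in linear time}

The split-and-select ranking procedure $\SSR(T^*)$ is defined in Section~\ref{sec:algo}. Apart from the data and the integer $T^*$, it only uses $n$, $d$ and $\lambda$.

\begin{theorem}\label{th:UB}
Let $\lambda\ge1/d$ and $\hat\pi=\SSR(\lceil5\ell\rceil)$. The expected running time is $O(\lambda nd)$. For every $M$ in the model and every noise satisfying~\eqref{eq:model},
\begin{equation}\label{eq:main}
\E\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\le C\Big(\frac{n^{2/3}\sqrt d}{\lambda^{5/6}}\wedge n\sqrt{\frac d\lambda}\Big)+C\,\frac n\lambda\,\log_2^{14}\frac2{h_0}.
\end{equation}
For $\delta\in(0,1)$ and $T^*=\lceil5\log_2(2\lambda d/\delta)\rceil$, the loss of $\SSR(T^*)$ is at most $C(T^*)^{14}\rp$ with probability at least $1-\delta$.
\end{theorem}

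The logarithm in~\eqref{eq:main} is at most $\ell$, which depends only on the mean number of answers per expert. When $\lambda\ll1$, the running time is much smaller than the size of $M$.

The two terms of $\rp$ meet at $\lambda d=(\lambda n)^{2/3}$. Above this boundary, the theorem identifies the minimax risk up to a constant.

\begin{corollary}\label{cor:exact}
If $\lambda\in[1/d,8n^2]$ and $\lambda d\ge(\lambda n)^{2/3+\epsilon}$ for some $\epsilon>0$, then
\[
c\,\rp\le\mathcal R^*_{\mathrm{perm}}\le\sup_M\E\|\Delta(\hat\pi)\|_F^2\le C_\epsilon\,\rp .
\]
\end{corollary}

The choice $\epsilon=1/3$ covers all $d\ge n$. For square matrices, the minimax risk is thus of exact order $n^{7/6}\lambda^{-5/6}$ for every $\lambda\in[1/n,8n^2]$.

\subsection{Other losses and adaptation}

\begin{corollary}\label{cor:losses}
Let $\hat\pi=\SSR(\lceil5\ell\rceil)$.
\begin{enumerate}
\item[(a)] Let $1\le p<2$ and $\lambda\in[1/d,8n^2]$. For all $n,d$,
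\[
c\,Bh_0^{p-1}\le\inf_{\tilde\pi}\sup_M\E\|\Delta(\tilde\pi)\|_p^p\le\sup_M\E\|\Delta(\hat\pi)\|_p^p\le C_p\,Bh_0^{p-1}.
\]
\item[(b)] Let $\lambda\in[1/d,1]$, $s\ge1$, and let $\psi:[0,1]\to[0,\infty)$ be nondecreasing. Put $\mathcal L(\pi)=\sum_{i,k}\psi(|\Delta(\pi)_{ik}|)$ and $\rho_{\psi,s}=\sup_{0<h\le1}\psi(h)r_s(h)$. Then
\[
c\,\rho_{\psi,s}\le\inf_{\tilde\pi}\sup_{M\in\mathbb C(s)}\E\,\mathcal L(\tilde\pi)\le\sup_{M\in\mathbb C(s)}\E\,\mathcal L(\hat\pi)\le C\ell^{14}\rho_{\psi,s}.
\]
\end{enumerate}
\end{corollary}

The lower bounds in both corollaries already hold for Gaussian noise. The estimator knows none of $p$, $\psi$ and $s$. For $\psi(x)=x^2$, the rate in (b) is of order $\rp\wedge\big((n+\sqrt{nds})/\lambda\big)$.

\section{Description of the $\SSR$ procedure}\label{sec:algo}

\subsection{Subsampling}

By Poisson thinning, the data can be divided into independent \emph{batches} of any intensities whose sum is at most $\lambda$. A batch of intensity $\mu$ defines the matrix $Y_{ik}=\mu^{-1}\sum_ty_t\mathbf 1\{x_t=(i,k)\}$, the sum being over the batch. Its entries are independent, and
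\begin{equation}\label{eq:batch}
\E Y_{ik}=M_{ik},\qquad\mathrm{Var}(Y_{ik})\le2/\mu=\sigma^2/16,\qquad\text{where }\sigma^2=32/\mu .
\end{equation}
The procedure works at levels $T=1,\dots,T^*$. At level $T$ we use
\[
\mu=\frac{\lambda}{150\,T^6},\qquad R=2T+1,\qquad L=8(T+1).
\]
The \emph{median version} of a statistic is the median of $R$ copies of it, computed from batches not used before. Within one step, the same batches serve all rows, columns and blocks.

\subsection{Construction of an ordered partition}

The routine $\Partition(T,h)$ takes a level $T$ and a height $h\in(0,1]$. It maintains an ordered list of disjoint blocks $P\subset[n]$, each with a set $Q(P)\subset[d]$. It starts from the single block $[n]$ with $Q=[d]$ and applies $\Split$ once. It then applies $\Select$ followed by $\Split$, $T$ times, and returns the list of blocks.

\paragraph{The step $\Split$.} A block with $Q(P)=\emptyset$ is left unchanged. For any other block $P$, write $Q=Q(P)$ and $\tau=\sigma\sqrt{|Q|}$.
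\begin{enumerate}
\item For $i\in P$, estimate $z_i=\sum_{k\in Q}M_{ik}$ by the median version of $\sum_{k\in Q}Y_{ik}$, clipped to $[0,|Q|]$. Call the result $\hat z_i$.
\item Draw $U$ uniformly in $[0,L\tau]$. The rows for which $\hat z_i$ is within distance $\tau$ of the grid $U+L\tau\mathbb Z$ are \emph{set aside} until the end of this call of $\Partition$.
\item Group the other rows by the cell of the grid that contains $\hat z_i$. The nonempty groups replace $P$, in increasing order, and inherit $Q$.
\end{enumerate}
A given row is set aside during the call with probability at most $2(T+1)/L=1/4$.

\paragraph{The step $\Select$.} Let $m=\lceil64\sigma^2/h^2\rceil$. List the remaining rows block after block, and cut the list into consecutive \emph{windows} of exactly $m$ rows, leaving out an incomplete last one. For a window $W$, estimate the mean $g_{W,k}=m^{-1}\sum_{i\in W}M_{ik}$ by the median version $\hat g_{W,k}$ of $m^{-1}\sum_{i\in W}Y_{ik}$.

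For a block $P$, let $W_-$ be the last window entirely before $P$ and $W_+$ the first window entirely after $P$. Call $P$ \emph{regular} if both exist and $|P|\le2^Tm$. Set
\[
A(P)=\{k:\ \hat g_{W_+,k}-\hat g_{W_-,k}>3h/4\}\ \text{ if $P$ is regular},\qquad A(P)=[d]\ \text{ otherwise}.
\]
With $b=|P|$, $Q=Q(P)$ and $q=|Q|$, update $Q(P)$ as follows.
\begin{enumerate}
\item If $b<m$, replace $Q$ by $A(P)$.
\item If $b\ge m$ and $|Q\cap A(P)|\le q/2$, replace $Q$ by $Q\cap A(P)$.
\item (\emph{Covariance rule.}) Otherwise, let $\alpha=\sqrt{q/b}$. For $k\in Q$, let $\hat c_k$ be the median version of
\begin{equation}\label{eq:cov}
\frac1b\sum_{i\in P}\Big(Y_{ik}-\frac1b\sum_{j\in P}Y_{jk}\Big)\Big(\sum_{l\in Q}Y'_{il}+\alpha Y'_{ik}\Big),
\end{equation}
where $Y,Y'$ are two distinct batches. Keep the $\lfloor q/2\rfloor$ columns of $Q$ with the largest $\hat c_k$.
\end{enumerate}
The term $\alpha Y'_{ik}$ prevents a column of large variance from being hidden by the noise of the row sums.

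\subsection{From partitions to the estimator $\hat\pi$}

Let $\pi$ be a permutation and $\cP$ an ordered list of blocks. The operation $\Merge(\pi,\cP)$ leaves the rows outside the blocks at their ranks. It redistributes the other rows over the ranks they occupy, in the order of their blocks, and breaks ties according to $\pi$.

\medskip\noindent\textbf{Procedure $\SSR(T^*)$.}
\begin{enumerate}
\item Compute the row sums of a batch of intensity $\lambda/2$, clip them to $[0,d]$, and round them down to multiples of $\sqrt{d/\lambda}$. Let $\pi$ sort the results.
\item For $T=1,\dots,T^*$, and for each $H=2^jh_0\le1$ with $j\in\{-T,\dots,T\}$, repeat $T$ times:
\[
\pi\leftarrow\Merge\big(\pi,\Partition(T,H/T)\big).
\]
\item Return $\hat\pi=\pi$.
\end{enumerate}
Level $T$ makes at most $3T^2$ calls, each using at most $R(4T+1)\le15T^2$ batches. The total intensity in step~2 is at most $0.3\lambda\sum_TT^{-2}<\lambda/2$. The calls are independent of each other and of step~1.

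\subsection{Running time}\label{sec:time}

Each observation is assigned to a batch in constant time by the alias method~\cite{W}. Batches are stored as lists. Medians and top halves are found by linear-time selection~\cite{BFPRT}.

The set $[d]$ is stored implicitly. At any time, there are $O(n/m)$ other active sets. Indeed, in $\Select$ at most $n/m$ blocks have $b\ge m$, and the set of a smaller regular block depends only on the pair $(W_-,W_+)$, which takes at most $2n/m$ values. We store these sets as shared arrays of length $d$, so that membership takes constant time.

All row sums and window means of one batch then cost $O(n+nd/m)$ plus the size of the batch. The same holds for~\eqref{eq:cov}: expand the product, and compute $\sum_iY_{ik}Y'_{ik}$ after bucketing the observations by row. Since $m\ge\sigma^2$, we have $nd/m\le\mu nd$, and these terms sum to at most $\lambda nd$ over all batches.

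Cell labels take $O(\sqrt{\lambda d})$ values, so every sort is a counting sort of cost $O(n+\sqrt{\lambda d})$. There are $O((T^*)^5)$ batches. The total cost is therefore
\[
O\big(N+\lambda nd+(n+\sqrt{\lambda d})(T^*)^5\big).
\]
For $T^*=\lceil5\ell\rceil$ this is $O(N+\lambda nd)$, because $\ell^5\le C\sqrt{\lambda d}$.

\appendix

\section{Proof of Theorem~\ref{th:UB} and its corollaries}

\subsection{Preliminaries}

Any two rows of $M$ are comparable coordinatewise. Hence
\begin{equation}\label{eq:chain}
\sum_{k\in Q}|M_{ik}-M_{jk}|=\Big|\sum_{k\in Q}M_{ik}-\sum_{k\in Q}M_{jk}\Big|\qquad\text{for all }i,j,Q .
\end{equation}
We also use the exchange inequality: if $\phi$ is convex, $x\le x'$ and $y\le y'$, then $\phi(x-y)+\phi(x'-y')\le\phi(x'-y)+\phi(x-y')$. It implies that sorting two vectors does not increase their $\ell_1$ distance.

Let $K_{h,k}$ be the least number of closed intervals of length $h$ that cover the entries of column $k$, and let $K_h=\sum_kK_{h,k}$. Then $d\le K_h\le d\lceil1/h\rceil$, and $K_{h/j,k}\le jK_{h,k}$ for integers $j\ge1$. Our target for $\Psi_h(\hat\pi)$ is
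\[
\nu(h)=B\wedge\frac{n+\sqrt{nK_h}}{\lambda h}.
\]

Two quantities measure the quality of an ordered list $\cP$ of blocks. The \emph{dispersion} at height $h$ is
\[
\cD(\cP)=\sum_{P\in\cP}\sum_{k=1}^dD(P,k),\qquad D(P,k)=\min_{x\in\mathbb R}\sum_{i\in P}\mathrm{dist}\big(M_{ik},[x,x+h]\big).
\]
Next, list the rows of $\cP$ block after block, each block in oracle order, as $i_1,i_2,\dots$. Let $j_1,j_2,\dots$ be the same rows in oracle order. Define $\widetilde M$ by $\widetilde M_{i_a\cdot}=M_{j_a\cdot}$, and $\widetilde M_{i\cdot}=M_{i\cdot}$ outside the blocks. The rows of $\widetilde M$ are nondecreasing from one block to the next. The \emph{disorder} is $\cE(\cP)=\|M-\widetilde M\|_1$.

\subsection{One partition and one merge}

At level $T$, put $\beta=\sigma n\sqrt d$. A random variable $Z\ge0$ is called \emph{negligible} if $\E Z\le CT^C2^{-T/2}\beta$. Up to a change of constants, this property survives multiplication by a fixed power of $T$ and sums of $T$ terms. The letter $Z$ always denotes a negligible variable.

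\begin{proposition}\label{prop:part}
Let $\cP=\Partition(T,h)$ and $\nu_0=\sigma^2(n+\sqrt{nK_h})/h$. Then $\cE(\cP)$ is negligible, and $\cD(\cP)\le CT^4(\beta\wedge\nu_0)+Z$.
\end{proposition}

\begin{lemma}\label{lem:merge}
Fix $\pi$ and $g\ge0$. Let $\cP=\Partition(T,h)$ and $\pi'=\Merge(\pi,\cP)$. There is a random variable $\chi\in[0,1]$ with $\E\chi\le1/2$ such that
\begin{align}
\Psi_g(\pi')&\le\Psi_g(\pi)+2\cE(\cP),\label{eq:safe}\\
\Psi_{g+h}(\pi')&\le\chi\Psi_g(\pi)+2\cD(\cP)+\cE(\cP).\label{eq:gain}
\end{align}
\end{lemma}

These are proved in Appendices~\ref{app:part} and~\ref{app:merge}. They yield a bound at every height.

\begin{proposition}\label{prop:all}
The output of $\SSR(T^*)$ satisfies $\E\Psi_0(\hat\pi)\le CB$. For $h\in(0,1]$ and every integer $T$ with $1\vee|\log_2(h/h_0)|\le T\le T^*$,
\begin{equation}\label{eq:all}
\E\big(\Psi_h(\hat\pi)-CT^{13}\nu(h)\big)_+\le C2^{-T/3}B .
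\end{equation}
\end{proposition}

\begin{proof}
Each rounded sum in step~1 has mean absolute error at most $3\sqrt{d/\lambda}$. By~\eqref{eq:chain} and the contraction property of sorting, the initial permutation satisfies $\E\Psi_0\le6B$.

At level $T$ we have $\beta\le CT^3B$. So the expected disorders of all calls at levels $T$ and above sum to at most
\begin{equation}\label{eq:tail}
\sum_{t\ge T}Ct^C2^{-t/2}B\le C2^{-T/3}B .
\end{equation}
By~\eqref{eq:safe}, $\E\Psi_0(\pi)\le CB$ throughout the procedure.

Level $T$ visits some $H\in(h/2,h]$, and $\nu(H)\le3\nu(h)$. Let $\pi_0$ be the permutation before the $T$ merges for this $H$, let $\pi_1,\dots,\pi_T$ be their results, and let $\cP_1,\dots,\cP_T$ be the partitions used. Apply~\eqref{eq:gain} to the $j$th merge, conditionally on the past, with $g=(j-1)H/T$. This gives
\[
\Psi_H(\pi_T)\le\chi_1\cdots\chi_T\,\Psi_0(\pi_0)+\sum_{j=1}^T\big(2\cD(\cP_j)+\cE(\cP_j)\big).
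\]
The first term has expectation at most $C2^{-T}B$. For these calls, $\sigma^2=4800T^6/\lambda$ and $K_{H/T}\le TK_H$, so $\beta\wedge\nu_0\le CT^{15/2}\nu(H)$. By Proposition~\ref{prop:part}, the sum is at most $CT^{13}\nu(H)+Z$. The later merges are controlled by~\eqref{eq:safe} and~\eqref{eq:tail}. Since $\Psi_h\le\Psi_H$, \eqref{eq:all} follows.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{th:UB}]
The running time was established in Section~\ref{sec:time}. If $h_0<h\le1$, then $h_1=(\lambda n)^{-1/3}$ and $K_h\le2d/h$, so that
\begin{equation}\label{eq:nu}
\nu(h)\le2B\big[(h_1/h)^{3/2}+h_2/h\big].
\end{equation}
Take $T=\lceil5\log_2(2h/h_0)\rceil\le\lceil5\ell\rceil$ in~\eqref{eq:all}. Then $2^{-T/3}\le(h_0/h)^{3/2}$, which is at most the bracket in~\eqref{eq:nu}. Hence
\begin{equation}\label{eq:profile}
\E\Psi_h(\hat\pi)\le CB\log_2^{13}(2h/h_0)\big[(h_1/h)^{3/2}+h_2/h\big]\qquad(h_0<h\le1).
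\end{equation}
Now $\|\Delta(\hat\pi)\|_F^2=2\int_0^1\Psi_h(\hat\pi)\,dh$. The range $h\le h_0$ contributes at most $CBh_0$ in expectation, because $\Psi_h\le\Psi_0$. The two terms of~\eqref{eq:profile} integrate to at most $CBh_0$ and $CBh_2\log_2^{14}(2/h_0)$. This proves~\eqref{eq:main}.

For the last claim, apply~\eqref{eq:all} with $T=T^*$ for $h\in[h_2,1]$. For $h\le h_2$, use $\Psi_h\le\Psi_{h_2}+ndh_2$ and $ndh_2=B=\nu(h)$. The loss is then at most $C(T^*)^{13}\int_0^1\nu$ plus a nonnegative variable of mean at most $C2^{-T^*/3}B\le C\delta n/\lambda$. By~\eqref{eq:nu}, $\int_0^1\nu\le C\ell\rp$. Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:exact} and~\ref{cor:losses}]
\emph{Lower bounds.} If $\lambda\le8n^2$, then $h_0/2\le1\wedge\lambda^{-1/2}$. For $s\ge2/h_0$ we have $r_s(h_0/2)\ge B/h_0$. So Theorem~\ref{th:LB} bounds the minimax risk for $\|\Delta\|_p^p$ from below by $cBh_0^{p-1}$, for $1\le p\le2$. The case $p=2$ is Theorem~2.1 of~\cite{PCV}. For (b), use $\mathcal L\ge\psi(h)\cN_h$.

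\emph{Upper bound in Corollary~\ref{cor:exact}.} If $\lambda n\le1$, then $h_0=1$ and~\eqref{eq:main} has no logarithm. Otherwise $h_2\le h_1^{1+3\epsilon/2}$, so $h_0=h_1$ and $h_2\log_2^{14}(2/h_0)\le C_\epsilon h_1$.

\emph{Upper bound in (a).} The case $p=1$ is in Proposition~\ref{prop:all}. For $1<p<2$, write $\|\Delta\|_p^p=p(p-1)\int_0^1h^{p-2}\Psi_h\,dh$. Use $\E\Psi_h\le CB$ below $h_0$ and~\eqref{eq:profile} above. The result follows because $\int_1^\infty u^{p-3}\log_2^{13}(2u)\,du$ is finite.

\emph{Upper bound in (b).} We have $\E\Psi_h\le C\ell^{13}\nu(h)$ for all $h\in(0,1]$. For $h\le h_2$ this holds because $\nu(h)=B$. For $h>h_2$, take $T=T^*$ in~\eqref{eq:all} and note that $2^{-T^*/3}B\le n/\lambda\le\nu(h)$. On $\mathbb C(s)$ we have $K_h\le2d(s\wedge h^{-1})$. Since $\cN_h\le nd\wedge(2\Psi_{h/2}/h)$, we get $\E\cN_h\le C\ell^{13}r_s(h)$. Finally,
\[
\mathcal L\le nd\,\psi(h_2)+\sum_{j\ge0:\,2^{-j}>h_2}\psi(2^{-j})\,\cN_{2^{-j-1}} .
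\]
The sum has at most $\ell$ terms, $r_s(h_2)=nd$, and $r_s(h/2)\le6r_s(h)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:part}}\label{app:part}

\subsection{Step 1: failed estimates}

\begin{lemma}\label{lem:med}
Let $X_1,\dots,X_R$ be independent with $\E(X_r-x)^2\le a^2/16$, and let $\xi=|\mathrm{median}(X_r)-x|/a$. Then $\mathbb P(\xi>1)\le\E[\xi^2\mathbf 1\{\xi>1\}]\le\eta:=2\cdot4^{-T}$.
\end{lemma}

\begin{proof}
If $\xi>u\ge1$, then at least $R/2$ of the $X_r$ deviate by more than $ua$. By Chebyshev's inequality, $\mathbb P(\xi>u)\le2^R(16u^2)^{-R/2}=(2u)^{-R}$. Integrating gives $\E[\xi^2\mathbf 1\{\xi>1\}]\le2^{-R}(1+\frac2{R-2})\le\eta$.
\end{proof}

An estimate \emph{fails} if $\xi>1$. We always apply the lemma conditionally on what precedes the estimate. By~\eqref{eq:batch}, we may take $a=\tau$ for $\hat z_i$, since clipping only reduces the error, and $a=h/8$ for $\hat g_{W,k}$.

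Let $F_i$ be the sum of $\xi^2\mathbf 1\{\xi>1\}$ over all the estimates $\hat z_i$ of row $i$ in this call. Put $F(P)=\sum_{i\in P}F_i$ and $F=F([n])$. Since $\E F\le n(T+1)\eta$,
\begin{equation}\label{eq:F}
2^T\sigma\sqrt d\,F\ \text{ is negligible.}
\end{equation}
Consider a row that is not set aside by a split. If its estimate does not fail, $z_i$ lies in the same open cell as $\hat z_i$. In all cases, $z_i$ is within $\tau\sqrt{F_i}\le\tau F_i$ of that cell. Here we used that $F_i$ is either $0$ or larger than $1$.

\begin{lemma}\label{lem:dis}
At any time after the first split, the current list satisfies $\cE\le2(L+1)\sigma\sqrt d\,F$. In particular, $2^T\cE$ is negligible.
\end{lemma}

\begin{proof}
We only consider rows in the current blocks. Let $S_i=\sum_kM_{ik}$, and let $I_i$ be the closed cell given to $i$ by the first split. Call $i$ \emph{sound} if $F_i=0$. A sound row has $S_i\in I_i$. If $i,j$ are sound and $i$ is in an earlier block than $j$, then $z_i<z_j$ at the split that separated them, so $S_i\le S_j$.

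Put $S'_i=S_i$ for sound rows. For any other row, let $S'_i$ be the maximum of $\min I_i$ and of the $S_j$ over the sound rows $j$ of earlier blocks. Then $S'_i\in I_i$, and $S'$ is nondecreasing from one block to the next. For an unsound row, $|S_i-S'_i|\le\sigma\sqrt d(L+F_i)\le(L+1)\sigma\sqrt d\,F_i$.

Sorting $S'$ within blocks sorts it entirely. So $(S_{i_a})_a$ and $(S_{j_a})_a$ are both within $\ell_1$ distance $\|S-S'\|_1$ of the sorted $S'$. By~\eqref{eq:chain}, $\cE=\sum_a|S_{i_a}-S_{j_a}|\le2\|S-S'\|_1$.
\end{proof}

\subsection{Step 2: first bounds on the dispersion}

If $P_1,P_2,\dots$ are disjoint subsets of $P$, the definition of $D$ gives
\begin{equation}\label{eq:super}
\textstyle\sum_jD(P_j,k)\le D(P,k).
\end{equation}
Let $M_{(1)}\le\dots\le M_{(b)}$ be the rows of $P$, and put $u_a=M_{(b+1-a)}-M_{(a)}$. The intervals $[M_{(a)k},M_{(b+1-a)k}]$, $a\le\lceil b/2\rceil$, are nested. Some interval of length $h$ lies inside those longer than $h$ and contains the others. Therefore
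\begin{equation}\label{eq:pairs}
D(P,k)\le\sum_{a\le b/2}(u_{ak}-h)_+ .
\end{equation}
Suppose that $P$ is contained in a block created by a split that used the set $Q$. By~\eqref{eq:chain}, for $i,j\in P$,
\begin{equation}\label{eq:diam}
\sum_{k\in Q}|M_{ik}-M_{jk}|\le\sigma\sqrt{|Q|}\,(L+F_i+F_j).
\end{equation}
Together with~\eqref{eq:pairs}, this yields
\begin{equation}\label{eq:l1}
\sum_{k\in Q}D(P,k)\le\sigma\sqrt{|Q|}\,\big(L|P|+F(P)\big).
\end{equation}
Applied to the first split, it shows that at all later times
\begin{equation}\label{eq:crude}
\cD\le L\beta+\sigma\sqrt d\,F .
\end{equation}
This proves the proposition when $\beta\le\nu_0$. From now on we assume $\nu_0<\beta$, which implies $h\ge\sigma/\sqrt d$.

We record another consequence of~\eqref{eq:crude}:
\begin{quote}
$(*)$ If each pair $(P,k)$ of the current list is flagged with conditional probability at most $5\eta$ given that list, then the sum of $D(P,k)$ over the flagged pairs is negligible.
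\end{quote}

\subsection{Step 3: the sets $A(P)$}

In Steps~3 and~4 we fix one execution of $\Select$. The blocks, $\widetilde M$ and $\cE$ refer to the list on which it acts. Give each block the weight $\omega_P=1\wedge(|P|/m)$, and let $\Omega=\sum_P\omega_P|A(P)|$.

\begin{lemma}\label{lem:range}
The sum $\sum_P\sum_{k\notin A(P)}D(P,k)$ is negligible, and $\frac{\sigma^2}h\sqrt{n\Omega}\le C\nu_0+Z$.
\end{lemma}

\begin{proof}
The blocks that meet $jm$ given consecutive places of the list have total weight at most $j+2$. So the blocks that use a given window as $W_-$ or $W_+$ have total weight at most $6$. Let $\tilde g_{W,k}$ be the window means of $\widetilde M$, and let $\delta_{W,k}=|g_{W,k}-\tilde g_{W,k}|$. Then $m\sum_{W,k}\delta_{W,k}\le\cE$.

\emph{First claim.} If $k\notin A(P)$, then $P$ is regular. By $(*)$, we may suppose that neither $\hat g_{W_-,k}$ nor $\hat g_{W_+,k}$ fails. Then $g_{W_+,k}\le g_{W_-,k}+h$. Moreover $\tilde g_{W_-,k}\le\widetilde M_{ik}\le\tilde g_{W_+,k}$ for $i\in P$. Taking $x=g_{W_-,k}$ in the definition of $D$, we get
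\[
D(P,k)\le\sum_{i\in P}|M_{ik}-\widetilde M_{ik}|+|P|(\delta_{W_-,k}+\delta_{W_+,k}).
\]
Since $|P|\le2^Tm\,\omega_P$, these terms sum to at most $(1+6\cdot2^T)\cE$, which is negligible.

\emph{Second claim.} We divide the pairs $(P,k)$ with $k\in A(P)$ into three kinds.

(i) \emph{$P$ is not regular.} Then $P$ meets the first $m$ places, or meets the last $2m$ places, or has more than $2^Tm$ rows. These pairs contribute at most $7d+2^{-T}nd/m$ to $\Omega$.

(ii) \emph{$P$ is regular, and for some $W\in\{W_-,W_+\}$ either $\hat g_{W,k}$ fails or $\delta_{W,k}>h/8$.} Let $N_f$ be the number of failed window estimates, so that $\E N_f\le\eta nd/m$. These pairs contribute at most $6N_f+48\cE/(mh)$.

(iii) \emph{The other pairs.} They satisfy $\tilde g_{W_+,k}-\tilde g_{W_-,k}>h/4$. Column $k$ of $\widetilde M$ is nondecreasing along $i_1,i_2,\dots$. Cut this sequence into at most $4K_{h,k}$ segments on which it varies by at most $h/4$, and mark the block containing the last row of each segment. The blocks from the first one meeting $W_-$ to the last one meeting $W_+$ do not fit in one segment, so one of them is marked. Thus $P$ is marked, or it meets the $2m$ places just before or just after a marked block. Each marked block accounts for weight at most $9$. These pairs contribute at most $36K_h$.

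Using $d\le K_h$ and $\sigma/h\le\sqrt m$, we obtain
\[
\frac{\sigma^2}h\sqrt{n\Omega}\le C\Big(\frac{\sigma^2}h\sqrt{nK_h}+2^{-T/2}\beta+\sigma\sqrt{nmN_f}+\sqrt{\cE\,\sigma^2n/h}\Big).
\]
The third term has mean at most $\sqrt\eta\,\beta$, and the fourth is at most $\cE+\nu_0$.
\end{proof}

\subsection{Step 4: the covariance rule}

\begin{lemma}\label{lem:cov}
The sum of $D(P,k)$ over the pairs $(P,k)$ discarded by the covariance rule in this execution is at most $CT^3\nu_0+Z$.
\end{lemma}

\begin{proof}
Fix a block $P$ to which the rule applies, with $b,Q,q,\alpha$ as in $\Select$. The split that created $P$ used this set $Q$. Let $\Sigma$ be the covariance matrix of $(M_{ik})_{k\in Q}$ for $i$ uniform in $P$. Its entries are nonnegative, since
\[
\Sigma_{kl}=\frac1{2b^2}\sum_{i,j\in P}(M_{ik}-M_{jk})(M_{il}-M_{jl}).
\]
Let $V=\sum_{k,l}\Sigma_{kl}$, which is the variance of $z_i$, and put
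\[
c_k=\sum_{l\in Q}\Sigma_{kl}+\alpha\Sigma_{kk},\qquad\theta=(1+\alpha)(V/q+\sigma^2).
\]
Then $c_k\ge0$ and $\sum_kc_k\le(1+\alpha)V\le q\theta$.

\emph{Accuracy of $\hat c_k$.} Let $J$ be the centering projection of $\mathbb R^P$, $x=JM_{\cdot k}$ and $y=J(z+\alpha M_{\cdot k})$. The statistic~\eqref{eq:cov} equals
\[
c_k+b^{-1}\big(\langle\zeta,y\rangle+\langle x,\zeta'\rangle+\langle J\zeta,\zeta'\rangle\big),
\]
where $\zeta$ and $\zeta'$ are the noise vectors of $Y_{\cdot k}$ and $\sum_{l\in Q}Y'_{\cdot l}+\alpha Y'_{\cdot k}$. They are independent, with independent centered coordinates. The variances of these coordinates are at most $v=\sigma^2/16$ and $v(q+2\alpha+\alpha^2)\le4qv$ respectively. The three noise terms are uncorrelated, $\|x\|_2^2=b\Sigma_{kk}$, and $\|y\|_2^2\le2b(V+q\Sigma_{kk})$. So $16$ times the variance of~\eqref{eq:cov} is at most
\[
\sigma^2\alpha^2\big(2V/q+6\Sigma_{kk}+4v\big)\le2\theta^2+6\theta c_k\le(c_k/2+6\theta)^2 .
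\]
We apply Lemma~\ref{lem:med} to $\hat c_k$ with $a=c_k/2+6\theta$.

\emph{The discarded columns.} Flag $(P,k)$ if $\hat c_k$ fails, or if more than $q/4$ of the $\hat c_l$ fail. By Markov's inequality this has probability at most $5\eta$, so $(*)$ covers the flagged pairs. Let $G$ be the set of discarded columns that are not flagged, and suppose $G\ne\emptyset$.

Fewer than $q/4$ columns have $c_l>4\theta$, and at most $q/4$ estimates fail. So more than $q/2$ columns have $\hat c_l\le12\theta$. Every discarded column therefore has $\hat c_k\le12\theta$, which gives $c_k\le36\theta$ for $k\in G$. The submatrix $\Sigma_{G\times G}$ is symmetric and nonnegative, with row sums at most $36\theta$. Hence
\[
\|\Sigma_{G\times G}\|_{\mathrm{op}}\le36\theta .
\]

\emph{Their dispersion.} Restrict the vectors $u_a$ of Step~2 to $G$. For $a'\le a\le b/2$ we have $u_{a'}\ge u_a\ge0$. Pairing the rows $M_{(a')}$ and $M_{(b+1-a')}$ gives
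\[
36\theta\|u_a\|_2^2\ge u_a^\top\Sigma_{G\times G}u_a\ge\frac1{2b}\sum_{a'\le a}\langle u_a,u_{a'}\rangle^2\ge\frac a{2b}\|u_a\|_2^4 .
\]
Since $(t-h)_+\le t^2/(4h)$, it follows that $\sum_{k\in G}(u_{ak}-h)_+\le18b\theta/(ah)$. We use this in~\eqref{eq:pairs} for $a>2^{-T}b$, where $\sum1/a\le2T$. For the smaller $a$ we use~\eqref{eq:diam}. Thus
\begin{equation}\label{eq:G}
\sum_{k\in G}D(P,k)\le36T\,\frac{b\theta}h+\sigma\sqrt d\,\big(2^{-T}Lb+F(P)\big).
\end{equation}

\emph{Summing over the blocks.} The last terms of~\eqref{eq:G} have a negligible sum. Each $z_i$, $i\in P$, is within $\tau(L/2+\sqrt{F_i})$ of the center of the cell of $P$. So $bV\le\sigma^2q(L^2b/2+2F(P))$, and
\[
\frac{b\theta}h\le\frac{(1+\alpha)\sigma^2}h\big(L^2b+2F(P)\big)\le\frac{L^2\sigma^2}h\big(b+\sqrt{bq}\big)+4\sigma\sqrt d\,F(P).
\]
Here we used $h\ge\sigma/\sqrt d$ and $\alpha\le\sqrt{d/m}\le h\sqrt d/\sigma$. The rule applies only when $\omega_P=1$ and $q<2|A(P)|$. By the Cauchy--Schwarz inequality, $\sum_P\sqrt{bq}\le\sqrt{2n\Omega}$. Lemma~\ref{lem:range} and~\eqref{eq:F} conclude the proof.
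\end{proof}

\subsection{Step 5: conclusion}

Let $P'$ be a final block, let $P\supset P'$ be the block on which the last $\Select$ acted, and let $Q(P)$ be the set it produced.

Suppose first that $k\notin Q(P)$. If $|P|<m$, then $k\notin A(P)$. If $|P|\ge m$, all the ancestors of $P$ have at least $m$ rows too. Then $k$ was removed at some block $P_0\supset P$, either because $k\notin A(P_0)$ or by the covariance rule. We use~\eqref{eq:super}, and apply Lemmas~\ref{lem:range} and~\ref{lem:cov} to the $T$ executions of $\Select$. These pairs $(P',k)$ contribute at most $CT^4\nu_0+Z$ to $\cD$.

By~\eqref{eq:l1} for the last split, the pairs with $k\in Q(P)$ contribute at most
\[
L\sigma\sum_P|P|\sqrt{|Q(P)|}+\sigma\sqrt d\,F .
\]
If $|P|\ge m$, the active set has been at least halved $T$ times. These blocks contribute at most $L2^{-T/2}\beta$, which is negligible. Blocks with $|P|<m$ exist only if $m\ge2$, in which case $m\le128\sigma^2/h^2$. They have $Q(P)=A(P)$ and $|P|=m\omega_P$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:range}, they contribute at most
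\[
L\sigma\sqrt{nm\Omega}\le CL\frac{\sigma^2}h\sqrt{n\Omega}\le CT\nu_0+Z .
\]
This proves the bound on $\cD$. The bound on $\cE$ is Lemma~\ref{lem:dis}.\qed

\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}

Bubble sort turns $\pi$ into $\pi'$ by exchanges of two rows, where the row of smaller rank belongs to a later block. By the exchange inequality, no such move increases $\Psi_g(\widetilde M_{\pi^{-1}}-M_{\pi^{*-1}})$. Replacing $\widetilde M$ by $M$ changes this quantity by at most $\cE$. This proves~\eqref{eq:safe}.

Define two more permutations that only redistribute the rows of $\cP$ over their ranks under $\pi$. The permutation $\pi''$ puts them in the order $i_1,i_2,\dots$, and $\pi^\circ$ puts them in oracle order. Then $\|M_{\pi''^{-1}}-M_{\pi^{\circ-1}}\|_1=\cE$. The permutations $\pi'$ and $\pi''$ differ only within blocks. For any interval $I$ of length $h$, we have $(|x-y|-h)_+\le\mathrm{dist}(x,I)+\mathrm{dist}(y,I)$. Hence $\Psi_h(M_{\pi'^{-1}}-M_{\pi''^{-1}})\le2\cD$, and the triangle inequality gives
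\[
\Psi_{g+h}(\pi')\le\Psi_g(\pi^\circ)+2\cD+\cE .
\]
It remains to show that $\Psi_g(\pi^\circ)\le\Psi_g(\pi)$ and $\E\Psi_g(\pi^\circ)\le\Psi_g(\pi)/2$. We can then take $\chi=\Psi_g(\pi^\circ)/\Psi_g(\pi)$, with $0/0=0$.

Fix a column $k$ and $x\in\mathbb R$. Call a row \emph{low} if $M_{ik}\le x$ and \emph{high} if $M_{ik}>x+g$. Let $n_x$ be the number of low rows, and let $w_x(\pi)$ be the number of high rows of rank at most $n_x$. Then
\[
\sum_a\big(\Delta(\pi)_{ak}-g\big)_+=\int w_x(\pi)\,dx .
\]
At least $w_x(\pi)$ low rows have rank above $n_x$. Match the high rows counted by $w_x(\pi)$ with distinct such low rows, independently of $\cP$.

Exchange every matched pair whose two rows belong to $\cP$. This lowers the count to the number of pairs with a row set aside. Among all redistributions of the rows of $\cP$, the order $\pi^\circ$ minimizes the count. So $w_x(\pi^\circ)$ is at most that number of pairs. The latter is at most $w_x(\pi)$, and its mean is at most $2\cdot\frac14\,w_x(\pi)$. Now integrate over $x$ and sum over $k$. The negative entries of $\Delta$ are treated symmetrically.\qed

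\section{Proof of the minimax lower bound}

Replacing $s$ by $s\wedge\lfloor1/h\rfloor$ changes $r_s(h)$ by a bounded factor, so we assume $sh\le1$. Put
\[
m=\lfloor1/(\lambda h^2)\rfloor\ge1,\qquad d'=\lfloor d\,(1\wedge sm/n)\rfloor,\qquad C_0=(15\cdot256)^2 .
\]
Then $r_s(h)\le Cn\big[d\wedge\big(m+\sqrt{m(d'+1)}\big)\big]$. It suffices to prove the lower bound $cn(d\wedge m)$ in general, and $cn\sqrt{md'}$ when $d'\ge C_0m$.

\paragraph{Step 1: the prior.} Take $G$ groups of $m'$ pairs of rows, and set the leftover rows to zero. In each pair, an independent fair coin decides which row is \emph{raised}. Group $\gamma$ has a fixed set of columns $C_\gamma$ and a possibly random subset $Q_\gamma\subset C_\gamma$. For a row $i$ of group $\gamma$, let
\[
M_{ik}=h\,\#\{\gamma'<\gamma:k\in C_{\gamma'}\}+h\,\mathbf 1\{i\text{ is raised},\ k\in Q_\gamma\}.
\]
If each column lies in at most $s$ of the sets $C_\gamma$, then $M\in\mathbb C(s)$.

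An oracle order lists the leftover rows first and then the groups, with the raised rows last in each group. The rank $\kappa_\gamma$ of the last unraised row of group $\gamma$ is deterministic. For the first row $i$ of each pair, an estimator $\hat\pi$ gives the guess ``$i$ is raised if $\hat\pi(i)>\kappa_\gamma$''. Each wrong guess adds at least $|Q_\gamma|$ to $\cN_h(\hat\pi)$.

Suppose that, given all the other coins, the two laws of the data have Kullback--Leibler divergence at most $1$. By Pinsker's inequality, the guess is then wrong with probability at least $(1-2^{-1/2})/2\ge1/8$.

\paragraph{Step 2: known columns.} Take $G=1$, $m'=\lfloor n/2\rfloor$, and $Q_1=C_1$ of size $d\wedge m$. The divergence is $(d\wedge m)\lambda h^2\le1$. So the Bayes risk is at least $\lfloor n/2\rfloor(d\wedge m)/8$.

\paragraph{Step 3: hidden columns.} Suppose $d'\ge C_0m$. Take $m'=m\wedge\lfloor n/2\rfloor$ and $G=\lfloor n/(2m')\rfloor$, so that there are at least $n/4$ pairs. Either $G=1$ or $G\le n/m$, and in both cases $Gd'\le sd$. Choosing sets $C_\gamma$ of size $d'$ cyclically in $[d]$ therefore uses each column at most $s$ times. Put each $k\in C_\gamma$ in $Q_\gamma$ independently with probability $\epsilon=\frac1{15}\sqrt{m/d'}\le\frac12$.

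Fix a pair $(i,i')$ of group $\gamma$, and condition on the other coins. Only the data of group $\gamma$ in the columns of $C_\gamma$ depend on the remaining coin. These columns are independent of each other and of the rest of the data.

For one such column, take as reference the law given $k\notin Q_\gamma$. Let $\Lambda_j$ be the likelihood ratio for adding $h$ to the entry of row $j$. Under the reference law, the $\Lambda_j$ are independent with mean $1$, and
\[
\E\Lambda_j^2=\exp\big(\lambda(e^{h^2}-1)\big)\le e^{2/m}.
\]
Let $\Lambda$ be the product of the $\Lambda_j$ over the other raised rows of the group, so that $\E\Lambda^2\le e^2$. The two laws of the column have densities $1-\epsilon+\epsilon\Lambda\Lambda_i$ and $1-\epsilon+\epsilon\Lambda\Lambda_{i'}$. Their $\chi^2$ divergence is at most
\[
2\epsilon^2\,\E\Lambda^2\,\E(\Lambda_i-\Lambda_{i'})^2\le4e^4\epsilon^2/m .
\]
Over the $d'$ columns, the Kullback--Leibler divergence is at most $4e^4/225\le1$.

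The variable $|Q_\gamma|$ has mean $\bar q=\sqrt{md'}/15\ge256$ and variance at most $\bar q$. Hence
\[
\E\big[|Q_\gamma|\mathbf 1\{\text{wrong guess}\}\big]\ge\bar q/8-\sqrt{\bar q}\ge\bar q/16 .
\]
Summing over the pairs gives a Bayes risk of at least $cn\sqrt{md'}$. This proves Theorem~\ref{th:LB}.\qed

\end{document}
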